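# On the Gap Between Coalition-Wise and Team-Wide Randomization in Constrained Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strictly feasible constrained team problem has no Lagrangian duality gap when all $N$ agents see a common lottery, but it may have one when they randomize independently. We ask what happens in between, when every coalition of $s<N$ agents has its own unlimited source of randomness. With $\eta=1-s/N$, we prove the following: *i*) the occupation measure of a joint mixture of $M\ge2$ pure policy-profiles can be reproduced with worst-case error $\Theta(\min\{1,\sqrt{\eta\ln M}\})$; and *ii*) with $K$ constraints, normalized costs and a fixed Slater margin, the worst-case duality gap is
$$\Theta\Big(\min\Big\{1,\sqrt{\eta\,\ln\big(1+\min\{K,\ \eta^{-1}\ln(K+1)\}\big)}\Big\}\Big).$$
The upper bounds are uniform over state spaces, observations, actions and horizons. For an arbitrary family of coalitions, both quantities are determined within a factor $O(\sqrt{\ln N})$. The lower bounds rest on an isoperimetric inequality for many-valued agreement that allows arbitrary source alphabets and overlapping coalitions.

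## I. Introduction

Cooperative control with decentralized information is commonly analyzed through a coordinator who acts on the agents' common information [1]. Under constraints, optimal policies may have to randomize [2], so it matters who sees the random draws. Khan and Subramanian [3] treat the two extreme cases. Independent mixtures have the same occupation measures as decentralized behavioral policy-profiles. Joint mixtures, when observations are finite, have the same occupation measures as behavioral coordination policies. Only the second set is convex in general. This paper asks *how many agents must see each draw for the team to recover the benefit of joint randomization*.

Partially shared sources appear in communication complexity [4] and in the dicey games of Brice, Henzinger and Thejaswini [5], who obtain normal forms and complexity bounds and solve a three-agent matching game. Perfect agreement on a nonconstant outcome requires a source seen by everyone [6]. Quantitatively, Finner's inequality [7] shows that agreement on $M$ equally likely outcomes fails with probability at least of order $\min\{1,\eta\ln M\}$. We show that the correct order is the square root of this bound.

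The closest earlier results concern $s=N-1$, where the disagreement event is a vertex separator in a Hamming graph. For two outcomes, the order $N^{-1/2}$ then follows from classical vertex isoperimetry [8]. If each source is a single fair bit, the problem with many outcomes is that of cutting the hypercube into small pieces. There, Balogh, Mészáros and Wagner [9] and Kozik and Żak [10] give matching upper and lower bounds on the vertex integrity. Two further difficulties arise for teams. Sources have unbounded alphabets, for which hypercontractivity fails. Also, for general $s$, different agents miss large and overlapping sets of sources. Our contributions are as follows:

- *i*) Section III gives a scheme for simulating a team-wide lottery (Theorem 1) and a converse valid for every family of coalitions (Theorem 2).
- *ii*) Section IV determines the resulting error in occupation measures (Theorem 3) and the worst-case duality gap (Theorem 4). In particular, the gap vanishes exactly when $(1-s/N)\ln(1+\ln(K+1))\to0$.

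## II. System Model and Preliminaries

### A. System Model

We use the model of [3], with bounded costs.

- **Dynamics:** There are $N$ agents, a Borel hidden state, countable common and private observation spaces, and finite action spaces.
- **Policies:** A pure policy of agent $n$ maps her common and private histories to actions. These policies form a compact metric space $\mathcal U^{(n)}_{\rm pure}$, and $\mathcal U_{\rm pure}=\prod_n\mathcal U^{(n)}_{\rm pure}$. A *joint mixture* is an element of $M_1(\mathcal U_{\rm pure})$, the set of probability measures on $\mathcal U_{\rm pure}$.
- **Costs:** The immediate objective cost $c$ and constraint costs $d_1,\dots,d_K$, $K\ge1$, take values in $[0,1]$. Fix a horizon $T\le\infty$ and a discount factor $\alpha\in(0,1]$, with $(T,\alpha)\ne(\infty,1)$. We write $C$ and $D=(D_k)_{k\in[K]}$ for the expected discounted costs divided by $\sum_{t\le T}\alpha^{t-1}$.
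- **Occupation measures:** With the same normalization, $\mathbf p$ denotes the discounted occupation measure on joint-history and joint-action pairs. It is a probability measure.

The quantities $C$, $D$ and $\mathbf p$ are continuous on $\mathcal U_{\rm pure}$ [3, Theorems 1 and 2]. Their values at a mixture are obtained by integration.

**Definition 1** (Coalition Mixtures). A *sharing structure* $\mathcal E$ is a family of subsets of $[N]$, called coalitions, that covers $[N]$. Coalition $e$ has a source $\omega_e$, and $\omega=(\omega_e)$ is uniform on $\Omega=[0,1]^{\mathcal E}$ and independent of the system's noise. Agent $n$ misses the sources in
$$B_n=\{e\in\mathcal E:n\notin e\}.$$
An *$\mathcal E$-mixture* is the law of $(\phi_1(\omega),\dots,\phi_N(\omega))$, where $\phi_n:\Omega\to\mathcal U^{(n)}_{\rm pure}$ is Borel and does not depend on the coordinates in $B_n$. The set of $\mathcal E$-mixtures is $X(\mathcal E)$. The family of all coalitions of size $s$ is $\mathcal E_{N,s}$.

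A uniform variable can be split into countably many independent ones. Thus Definition 1 includes private randomization, draws by sub-coalitions, and fresh draws at every time-step. The sets $X(\mathcal E_{N,1})$ and $X(\mathcal E_{N,N})$ are the product mixtures and joint mixtures of [3].

**Definition 2** (Exclusion Index). The *exclusion index* of $\mathcal E$ is
$$\eta=\min_{\nu\in M_1(\mathcal E)}\max_{n}\nu(B_n)=\max_{\pi\in M_1([N])}\min_{e\in\mathcal E}\pi([N]\setminus e).\tag{1}$$

The two expressions agree by the minimax theorem. Taking $\nu$ and $\pi$ uniform gives $\eta=1-s/N$ for $\mathcal E_{N,s}$. If $\eta=0$, then $[N]\in\mathcal E$ and every joint mixture is available. Henceforth $\eta>0$, so $N\ge2$.

### B. Constrained Optimization Problem

Given $\breve D\in\mathbb R^K$, the team's problem is
$$\text{minimize } C(x)\quad\text{subject to } x\in X(\mathcal E),\ D(x)\le\breve D.\tag{2}$$
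It has *Slater margin* $\zeta\in(0,1]$ if some joint mixture $\mu_0$ satisfies $D_k(\mu_0)\le\breve D_k-\zeta$ for all $k$. Its dual value is
$$\sup_{\lambda\ge0}\ \inf_{x\in X(\mathcal E)}\big[C(x)+\langle\lambda,D(x)-\breve D\rangle\big].$$
The inner infimum can be restricted to pure profiles, so the dual value does not depend on $\mathcal E$. Given a Slater margin, convex duality identifies it with the optimal value over joint mixtures.

The *duality gap* is the value of (2) minus the dual value, and is set to $1$ if (2) is infeasible. It measures what the team loses by lacking a team-wide source.

### C. Preliminaries

*Roadmap of technical results:* We first determine how well the agents can agree on a random label. Letting labels index pure profiles then gives upper bounds for every model. One-step problems that penalize both disagreement and predictability give the lower bounds.

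The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. We use three standard facts; see [11]. First, if $\mathbb Ee^{\lambda X_j}\le e^{\lambda^2v/2}$ for all $\lambda>0$ and $j\in[M]$, then
$$\mathbb E\max_jX_j\le\sqrt{2v\ln M}.\tag{3}$$
Next, for bounded $h\ge0$, let $\operatorname{Ent}(h)=\mathbb E[h\ln h]-\mathbb Eh\ln\mathbb Eh$. Jensen's inequality gives
$$\operatorname{Ent}(h)\ge\mathbb E[h]\ln(1/r)\quad\text{whenever }\mathbb P(h>0)\le r.\tag{4}$$
Finally, $\operatorname{Ent}(h)\le\mathbb E[h\ln(h/a)-h+a]$ for every constant $a>0$. Take $h=y^2$ and $a=v^2$, and use $\ln(y/v)\le y/v-1$. For a bounded random variable $y\ge0$ and a constant $v>0$, this yields
$$\operatorname{Ent}(y^2)\le\mathbb E\big[(y-v)^2(1+2y/v)\big].\tag{5}$$

## III. Lotteries and their Simulation by Coalitions

### A. System Model

A *labeling* is a tuple of Borel maps $Y_n:\Omega\to[M]$, $n\in[N]$, where $Y_n$ does not depend on the coordinates in $B_n$. Define
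$$\Omega_j=\{Y_1=\dots=Y_N=j\},\quad p_j=\mathbb P(\Omega_j),\quad Z=\Omega\setminus\bigcup_j\Omega_j,\quad\delta=\mathbb P(Z).$$
Thus $\delta$ is the probability of disagreement.

The converse uses an auxiliary process that repeatedly picks an agent and redraws all the sources she misses. For $R\subseteq\mathcal E$, let $\mathsf E_R$ integrate out the coordinates in $R$. Let $\omega^n$ be $\omega$ with the coordinates in $B_n$ redrawn, and let $\mathbb E'$ denote expectation over this redraw. Let $\operatorname{Ent}_n(h)(\omega)$ be the entropy of $h(\omega^n)$ under $\mathbb E'$.

Fix a maximizer $\pi$ in (1). For bounded Borel $f$ with values in a Euclidean space, set
$$\mathcal L=\sum_n\pi_n(\mathsf E_{B_n}-I),\qquad Q_\tau=e^{\tau\mathcal L},\qquad\Gamma(f)(\omega)=\sum_n\pi_n\mathbb E'\|f(\omega^n)-f(\omega)\|^2.$$
The operators $\mathsf E_{B_n}$ are commuting projections. Hence $Q_\tau$ is the average of $\mathsf E_R$ over a random union $R$, in which each $B_n$ is included independently with probability $1-e^{-\tau\pi_n}$. In particular, $Q_\tau$ preserves order, means, and the property of not depending on a given coordinate. Expanding the products and using exchangeability of $(\omega,\omega^n)$ gives
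$$\mathcal L\|f\|^2-2\langle f,\mathcal Lf\rangle=\Gamma(f),\tag{6}$$
$$-\mathbb E\langle f,\mathcal Lg\rangle=\tfrac12\sum_n\pi_n\mathbb E\langle f(\omega^n)-f(\omega),\,g(\omega^n)-g(\omega)\rangle.\tag{7}$$

### B. Analytic and Structural Results

**Theorem 1.** *For every distribution $p^\star$ on $[M]$, there are a labeling and a random variable $Y$ on $\Omega$ with law $p^\star$ such that*
$$\mathbb P(Y_n\ne Y\text{ for some }n)\le\begin{cases}15\sqrt{\eta\ln(M+1)}&\text{if }\mathcal E=\mathcal E_{N,s},\\[2pt]30\sqrt{\eta\ln(2N)\ln(M+1)}&\text{for every }\mathcal E.\end{cases}$$

*Proof.* We apply Lemma 1 below. For $\mathcal E_{N,s}$, choose $m=\lfloor1/\eta\rfloor\ge1/(2\eta)$ disjoint groups of $N-s$ agents. Their complements are coalitions, and we may take $\rho=1$.

For general $\mathcal E$, draw $m=\lceil\ln(2N)/\eta\rceil$ coalitions independently from a minimizer $\nu$ in (1). Let $L_n$ count those that omit agent $n$. Since $\eta m\le2\ln(2N)$,
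$$\mathbb Ee^{L_n}\le e^{(e-1)\eta m}\le(2N)^4.$$
Thus $\mathbb P(L_n\ge5\ln(2N))\le1/(2N)$. By a union bound, some fixed choice of coalitions has $\max_nL_n+1\le6\ln(2N)$. Take $\rho=\max_nL_n$. ∎

The construction in the next lemma picks the nearest of $M$ random centres, in the spirit of [9]. Its offsets are chosen as in [12], and its margin estimate is a discrete counterpart of Nazarov's Gaussian perimeter bound (cf. [13]).

**Lemma 1.** *Let $e_1,\dots,e_m\in\mathcal E$, with repetitions allowed. Suppose every agent is omitted by at most $\rho$ of them, where $\rho$ is an integer. Then the probability in Theorem 1 can be made at most $5(\rho+1)\sqrt{\ln(M+1)/m}$.*

*Proof.* Discard labels with $p^\star_j=0$. The case of one label is trivial, so assume $M\ge2$. Coalition $e_i$ draws fair bits $\xi_{ij}$, $j\in[M]$. Coalition $e_1$ also draws uniform variables $U_j\in[0,1)$. All these draws are independent. Put
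$$W_j=\sum_i\xi_{ij},\qquad X_j=W_j+U_j,\qquad Y=\arg\max_j(X_j+b_j).$$

We choose $b\in\mathbb R^M$ to minimize $\Psi(b)=\mathbb E\max_j(X_j+b_j)-\langle p^\star,b\rangle$. This continuous function is unchanged when a constant is added to all coordinates, and $\Psi(b)\ge\sum_jp^\star_j|b_j|$ when $\max_jb_j=0$. So a minimizer exists. Ties have probability zero, so $\Psi$ is differentiable with $\partial_j\Psi=\mathbb P(Y=j)-p^\star_j$. Hence $Y$ has law $p^\star$.

Agent $n$ computes $Y_n$ by the same rule, replacing $X_j$ by the sum of the bits $\xi_{ij}$ she sees and breaking ties by index. This lowers every score by less than $\rho+1$. Let $V$ be the difference between the two largest values of $X_j+b_j$. If $V\ge\rho+1$, all agents output $Y$.

The density of $X_j$ is $\varphi(y)=2^{-m}\binom m{\lfloor y\rfloor}$ on $[0,m+1)$. For $w=\lfloor y\rfloor\in\{0,\dots,m\}$,
$$\big(\varphi(y)-\varphi(y+1)\big)_+=\varphi(y)\frac{(2w+1-m)_+}{w+1}\le\frac2m\,\varphi(y)\,(2w+1-m)_+.$$
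Fix an integer $l\ge0$, and let $H_j(y)=\mathbb P\big(y+b_j\ge l+\max_{i\ne j}(X_i+b_i)\big)$. Conditioning on $X_j$ gives
$$\mathbb P(Y=j,V\ge l)=\int\varphi(y)H_j(y)\,dy,\qquad\mathbb P(Y=j,V\ge l+1)=\int\varphi(y+1)H_j(y)\,dy.$$
Subtracting and summing over $j$, we obtain
$$\mathbb P(l\le V<l+1)\le\frac2m\mathbb E(2W_Y+1-m)_+\le\frac2m\Big(1+\sqrt{2m\ln(M+1)}\Big)\le5\sqrt{\frac{\ln(M+1)}m}.$$
The middle step applies (3) to the variables $2W_j-m$ and the constant $0$. Summing over $l=0,\dots,\rho$ proves the lemma. ∎

We next show that, up to a constant factor, no use of the sources of $\mathcal E_{N,s}$ does better on a uniform lottery.

**Theorem 2.** *For every sharing structure and every labeling, the following hold:*

*(A)* $\ \delta\ge\frac14\sqrt\eta\,\sum_jp_j(1-p_j)$.

*(B) If $q\in(0,\frac12)$ and $\beta=\sum_{j:\,p_j\le q}p_j$, then*
$$\delta\ge\frac1{140}\sqrt{\beta^3\,\eta\,\ln\frac1{2q}}.$$

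*Proof.* The proof combines Lemmas 2, 4 and 5 below.

(A) The operator $\mathcal L$ is self-adjoint and, by Lemma 2, has spectral gap at least $\eta$. For $\tau=1/\eta$, this gives
$$\mathbb E[\mathbf 1_{\Omega_j}Q_\tau\mathbf 1_{\Omega_j}]\le p_j^2+e^{-1}p_j(1-p_j).$$
Lemma 4 with $J=[M]$ now yields $(1-e^{-1})\sum_jp_j(1-p_j)\le2\delta/\sqrt\eta$.

(B) Assume $\beta>0$, so that $\delta>0$ by (A). Let
$$J=\{j:p_j\le q\},\qquad\tau=\Big(\frac\beta{16\delta}\Big)^2,\qquad g_j=\big(Q_\tau\mathbf 1_{\Omega_j}-\tfrac12\big)_+.$$
By Lemma 4,
$$\sum_{j\in J}\mathbb E[\mathbf 1_{\Omega_j}g_j]\ge\frac{7\beta}8-\frac\beta2=\frac{3\beta}8.$$
The Cauchy–Schwarz inequality then gives $\sum_{j\in J}\mathbb Eg_j^2\ge9\beta/64$. Markov's inequality gives $\mathbb P(g_j>0)\le2q$ for $j\in J$. Using (4), Lemma 2 and Lemma 5 in that order,
$$\frac{9\beta\eta}{64}\ln\frac1{2q}\le\eta\sum_{j\in J}\operatorname{Ent}(g_j^2)\le\sum_{j\in J}\sum_n\pi_n\mathbb E\operatorname{Ent}_n(g_j^2)\le10\Big(\frac1\tau+\delta^2\Big)\le\frac{2570\,\delta^2}{\beta^2}.$$
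Since $64\cdot2570/9<140^2$, the claim follows. ∎

Lemma 2 is a known form of Shearer's inequality [14]. Lemmas 3 and 4 adapt Ledoux's semigroup proof of Buser's inequality [15]; see [16] for a version on graphs. Lemma 5 is the step that replaces hypercontractivity.

**Lemma 2.** *For bounded $h\ge0$ and bounded real $f$,*
$$\eta\operatorname{Ent}(h)\le\sum_n\pi_n\mathbb E\operatorname{Ent}_n(h),\qquad\eta\operatorname{Var}(f)\le-\mathbb E[f\mathcal Lf].$$

*Proof.* Normalize $\mathbb Eh=1$ and give $\omega$ the density $h$. For $e\notin R$, let $I(e|R)$ be the expected relative entropy of the conditional law of $\omega_e$ given $\omega_R$, with respect to the uniform law. It is nonnegative and, by convexity, nondecreasing in $R$. Order $\mathcal E$, and let $R_e$ be the set of predecessors of $e$. The chain rule gives $\operatorname{Ent}(h)=\sum_eI(e|R_e)$ and
$$\mathbb E\operatorname{Ent}_n(h)=\sum_{e\in B_n}I\big(e\,|\,R_e\cup(\mathcal E\setminus B_n)\big)\ge\sum_{e\in B_n}I(e|R_e).$$
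When we average over $\pi$, each $e$ receives weight at least $\eta$, by (1). This proves the first inequality. For the second, take $h=1+\epsilon f$ and compare the terms of order $\epsilon^2$. ∎

**Lemma 3.** *If $\|f\|\le1$ everywhere, then $\Gamma(Q_\tau f)\le1/\tau$ everywhere, for all $\tau>0$.*

*Proof.* Fix a bounded $g$, a point $\omega$, an agent $n$ and a set $R\subseteq\mathcal E$. Let $\omega',\omega''$ be independent uniform points. Form $\xi$ from $\omega$ by copying $\omega''$ on $R$. Form $\xi'$ from $\xi$, and $\omega^n$ from $\omega$, by copying $\omega'$ on $B_n$. Then
$$\mathsf E_Rg(\omega^n)-\mathsf E_Rg(\omega)=\mathbb E\big[g(\xi')-g(\xi)\,\big|\,\omega'_{B_n\setminus R}\big].$$
Jensen's inequality gives $\Gamma(\mathsf E_Rg)\le\mathsf E_R\Gamma(g)$. Since $\Gamma$ is convex, averaging over $R$ gives $\Gamma(Q_\sigma g)\le Q_\sigma\Gamma(g)$. Together with (6), this yields
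$$\frac d{d\sigma}Q_\sigma\|Q_{\tau-\sigma}f\|^2=Q_\sigma\Gamma(Q_{\tau-\sigma}f)\ge\Gamma(Q_\tau f).$$
Integrating over $[0,\tau]$ gives $\tau\Gamma(Q_\tau f)\le Q_\tau\|f\|^2\le1$. ∎

**Lemma 4.** *For $J\subseteq[M]$ and $\tau>0$,*
$$\sum_{j\in J}\mathbb E[\mathbf 1_{\Omega_j}Q_\tau\mathbf 1_{\Omega_j}]\ge\sum_{j\in J}p_j-2\delta\sqrt\tau.$$

*Proof.* Let $F=(\mathbf 1_{\Omega_j})_{j\in J}$ and $G=Q_\sigma F$. Then $\|F\|\le1$, and $F=0$ on $Z$. Since $Y_n(\omega^n)=Y_n(\omega)$, we can have $F(\omega^n)\ne F(\omega)$ only if exactly one of the two points lies in $Z$. By (7), exchangeability, the Cauchy–Schwarz inequality and Lemma 3,
$$-\frac d{d\sigma}\mathbb E\langle F,Q_\sigma F\rangle=\sum_n\pi_n\mathbb E\big[\mathbf 1_Z(\omega)\langle F(\omega^n),G(\omega^n)-G(\omega)\rangle\big]\le\mathbb E\big[\mathbf 1_Z\sqrt{\Gamma(G)}\big]\le\frac\delta{\sqrt\sigma}.$$
Integrate over $[0,\tau]$. ∎

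**Lemma 5.** *Suppose $\delta>0$ and $\tau>0$, and let $g_j=(Q_\tau\mathbf 1_{\Omega_j}-\frac12)_+$. Then*
$$\sum_{j\in[M]}\sum_n\pi_n\mathbb E\operatorname{Ent}_n(g_j^2)\le10\Big(\frac1\tau+\delta^2\Big).$$

*Proof.* Put $f_j=Q_\tau\mathbf 1_{\Omega_j}$, $z=Q_\tau\mathbf 1_Z$ and $h_{nj}=Q_\tau\mathbf 1_{\{Y_n=j\}}$. Since $\Omega_j\subseteq\{Y_n=j\}\subseteq\Omega_j\cup Z$,
$$f_j\le h_{nj}\le f_j+z,\qquad\sum_jh_{nj}=1.$$
Moreover, $h_{nj}$ does not depend on the coordinates in $B_n$. Hence
$$f_j(\omega^n)\le h_{nj}(\omega)\le f_j(\omega)+z(\omega).\tag{8}$$

Fix $n$ and $\omega$. At most one label has $h_{nj}(\omega)>\frac12$. For every other label, (8) shows that $g_j(\omega^n)=0$ for all redraws, so $\operatorname{Ent}_n(g_j^2)(\omega)=0$.

For the exceptional label, if there is one, apply (5) under $\mathbb E'$ with $y=g_j(\omega^n)$ and $v=g_j(\omega)+\delta$. By (8), $y\le g_j(\omega)+z(\omega)$, so $y/v\le1+z(\omega)/\delta$. Writing $g=(g_j)_j$, we also have
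$$(y-v)^2\le2\|g(\omega^n)-g(\omega)\|^2+2\delta^2.$$
Averaging over $n$ gives the pointwise bound
$$\sum_n\pi_n\sum_j\operatorname{Ent}_n(g_j^2)\le2\big(\Gamma(g)+\delta^2\big)\Big(3+\frac{2z}\delta\Big).$$
Truncation is $1$-Lipschitz, so Lemma 3 gives $\Gamma(g)\le\Gamma((f_j)_j)\le1/\tau$ everywhere. Taking expectations and using $\mathbb Ez=\delta$ proves the lemma. ∎

## IV. Coalition Mixtures and their Duality Gaps

### A. System Model

We measure the loss from coalition-wise randomization in two ways. Both suprema below range over all $N$-agent models of Section II, including all $(T,\alpha)$.

- **Occupation measures:** $\mathrm{Dist}(\mathcal E,M)$ is the supremum of $\inf_{x\in X(\mathcal E)}\|\mathbf p(x)-\mathbf p(\mu)\|_{\rm TV}$ over joint mixtures $\mu$ with at most $M$ atoms. Here the total variation distance is the largest difference in the probability of an event.
- **Duality:** $\mathrm{Gap}(\mathcal E,K)$ is the supremum of the duality gap of (2) over problems with $K$ constraints and Slater margin $1/3$.

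Define
$$\Lambda=\ln\Big(1+\min\Big\{K,\frac{\ln(K+1)}\eta\Big\}\Big),$$
and note that $\Lambda\ge\ln(1+\ln2)>\frac12$.

### B. Analytic and Structural Results

**Theorem 3.** *For $1\le s<N$ and $M\ge2$,*
$$\mathrm{Dist}(\mathcal E_{N,s},M)\asymp\min\{1,\sqrt{\eta\ln M}\}.$$
*For every sharing structure, the same lower bound holds, and the upper bound holds with $\eta\ln(2N)$ in place of $\eta$.*

*Proof.* Let $\mu$ give weight $p_j^\star$ to the pure profile $u_j$. Take the labeling of Theorem 1, and let agent $n$ follow her component of $u_{Y_n}$. This defines $x\in X(\mathcal E)$. When all $Y_n$ equal $Y$, the team follows $u_Y$, whose law is $\mu$. Therefore
$$\|\mathbf p(x)-\mathbf p(\mu)\|_{\rm TV}\le\|x-\mu\|_{\rm TV}\le\mathbb P(Y_n\ne Y\text{ for some }n),\tag{9}$$
which proves the upper bounds.

For the lower bound, take $T=1$, one state, one observation, and action sets $[M]$. Let $\mu$ make all agents play the same uniform label. Any $x\in X(\mathcal E)$ defines a labeling. Let $\epsilon=\|\mathbf p(x)-\mathbf p(\mu)\|_{\rm TV}$. We may assume $\epsilon\le\frac14$.

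Then $\delta\le\epsilon$ and all $p_j\le\frac34$, so Theorem 2(A) gives $\epsilon\gtrsim\sqrt\eta$. This suffices for $M<16$.

Now let $M\ge16$. A label with $p_j>2/M$ satisfies $p_j\le2(p_j-1/M)$, so such labels have total mass at most $2\epsilon$. Theorem 2(B) applies with $q=2/M$ and $\beta\ge1-3\epsilon\ge\frac14$. Since $\ln(M/4)\ge\frac12\ln M$, it gives $\epsilon\gtrsim\sqrt{\eta\ln M}$. ∎

**Theorem 4.** *For $1\le s<N$ and $K\ge1$,*
$$\mathrm{Gap}(\mathcal E_{N,s},K)\asymp\min\{1,\sqrt{\eta\Lambda}\}.$$
*For every sharing structure,*
$$\min\{1,\sqrt{\eta\Lambda}\}\lesssim\mathrm{Gap}(\mathcal E,K)\lesssim\min\{1,\sqrt{\eta\Lambda\ln(2N)}\}.$$

*Proof.* Lemma 6 gives the upper bounds and Lemma 7 gives the lower bound. ∎

**Lemma 6.** *Let $\epsilon=27\sqrt{\eta\Lambda}$ if $\mathcal E=\mathcal E_{N,s}$, and $\epsilon=53\sqrt{\eta\Lambda\ln(2N)}$ otherwise. For every joint mixture $\mu$, some $x\in X(\mathcal E)$ satisfies*
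$$C(x)\le C(\mu)+\epsilon,\qquad D_k(x)\le D_k(\mu)+\epsilon\quad(k\in[K]).$$
*Consequently, a problem with Slater margin $\zeta$ has duality gap at most $2\epsilon/\zeta$.*

*Proof.* There are two ways to reduce the support of $\mu$. The vector $(C(\mu),D(\mu))$ lies in the convex hull of the pure cost vectors. By Carathéodory's theorem, $K+2$ atoms reproduce it exactly.

Alternatively, as in [17], take the empirical measure of $\lceil\ln(K+1)/\eta\rceil$ independent samples from $\mu$. By Hoeffding's lemma and (3), some realization raises each of the $K+1$ costs by at most $\sqrt{\eta/2}\le\sqrt{\eta\Lambda}$.

Use whichever way needs fewer atoms, say $M$. With $y=\min\{K,\ln(K+1)/\eta\}\ge\ln2$, we have $M+1\le3+y\le(1+y)^3$. Thus $\ln(M+1)\le3\Lambda$. Since costs lie in $[0,1]$, Theorem 1 and the second inequality in (9) prove the first claim.

The second claim is trivial if $\epsilon>\zeta$. Otherwise, let $\mu$ be any feasible joint mixture, and apply the first claim to $(1-\epsilon/\zeta)\mu+(\epsilon/\zeta)\mu_0$. The resulting $x$ satisfies $D(x)\le\breve D$ and $C(x)\le C(\mu)+\epsilon/\zeta+\epsilon$. ∎

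**Lemma 7.** *For every sharing structure, $\mathrm{Gap}(\mathcal E,K)\gtrsim\min\{1,\sqrt{\eta\Lambda}\}$.*

*Proof.* Let $I_0,\dots,I_K\subseteq[M]$ each have size $\theta M$, where $0<\theta\le\frac12$. Suppose that some distribution on these sets covers every label with probability $\theta$.

Consider a one-step problem with one state and one observation. Each agent chooses a label in $[M]$, and agent 1 also chooses a bit $a$. Let $\ell_k=1$ if the labels disagree or their common value lies in $I_k$, and let $\ell_k=0$ otherwise. Set
$$c=\frac{\ell_0+a}2,\qquad d_k=\frac{\ell_k-\ell_0-a+2}3,\qquad\breve D_k=\frac23.$$
All costs lie in $[0,1]$. A pure profile that disagrees and has $a=1$ gives Slater margin $1/3$. A uniform common label with $a=0$ is feasible, so the dual value is at most $\theta/2$.

Every feasible $x\in X(\mathcal E)$ satisfies $2C(x)=\mathbb E\ell_0+\mathbb Ea\ge\max_{0\le k\le K}\mathbb E\ell_k$. Hence the duality gap is at least half the infimum, over labelings, of
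$$\epsilon:=\max_{0\le k\le K}\mathbb E\ell_k-\theta.$$
For any labeling,
$$\delta+\sum_{j\in I_k}p_j\le\theta+\epsilon\quad\text{for all }k,\qquad\text{and}\qquad\delta\le2\epsilon.\tag{10}$$
The second inequality follows by averaging the first, which gives $\delta+\theta(1-\delta)\le\theta+\epsilon$. We now make three choices of the sets.

*Two labels.* Take $M=2$, $I_0=\{1\}$ and $I_k=\{2\}$ for $k\ge1$. If $\epsilon\le\frac18$, then (10) gives $\delta\le\frac14$ and $p_j\le\frac58$. Theorem 2(A) then gives $\epsilon\gtrsim\sqrt\eta$. This also holds if $\epsilon>\frac18$. Hence
$$\mathrm{Gap}(\mathcal E,K)\gtrsim\sqrt\eta.\tag{11}$$

*Singletons.* Let $\kappa=\min\{K+1,\eta^{-1/4}\}$. We claim that
$$\mathrm{Gap}(\mathcal E,K)\gtrsim\sqrt{\eta\ln\kappa}.\tag{12}$$
By (11), we may assume $\kappa\ge16$. Take $M=K+1$, and let the $I_k$ be the singletons. If $\epsilon\ge\eta^{1/4}$, then $\epsilon^2\ge\sqrt\eta\ge\eta\ln\kappa$. Otherwise, (10) gives $p_j\le2/\kappa$ for all $j$, and $\delta\le\frac18$. Theorem 2(B) with $q=2/\kappa$ and $\beta\ge\frac78$ then proves (12).

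*Halves.* We claim that
$$\mathrm{Gap}(\mathcal E,K)\gtrsim\min\Big\{1,\sqrt{\eta\ln(1+\ln(K+1))}\Big\}.\tag{13}$$
By (11), we may assume $K+1\ge2^{16}$. Let $M$ be the largest even integer not exceeding $\log_2(K+1)$. Then $M\ge16$ and $M\ge1+\ln(K+1)$. Let the $I_k$ list all subsets of size $M/2$, with repetitions as needed. We may assume $\epsilon\le\frac14$. Apply (10) to the $M/2$ labels with the largest $p_j$. The other labels then have total mass at least $\frac14$, and each has mass at most $2/M$. Theorem 2(B) with $q=2/M$ proves (13).

Finally,
$$\Lambda\le\ln\big(1+\min\{K,1/\eta\}\big)+\ln\big(1+\ln(K+1)\big)\le\ln2+4\ln\kappa+\ln\big(1+\ln(K+1)\big).$$
Combining (11), (12) and (13) proves the lemma. ∎

Lemmas 6 and 7 also show that any fixed Slater margin in $(0,1/3]$ gives the same order, with constants depending on the margin.

**Corollary 1.** *Along any sequence of triples $(N,s,K)$ with $s<N$,*
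$$\mathrm{Gap}(\mathcal E_{N,s},K)\to0\quad\Longleftrightarrow\quad(1-s/N)\ln\big(1+\ln(K+1)\big)\to0.$$

*Proof.* Either condition forces $\eta\to0$. Now use Theorem 4 and
$$0\le\Lambda-\ln\big(1+\ln(K+1)\big)\le\ln(1/\eta).\qquad∎$$

*Remark 1.* For general sharing structures, the upper bound must depend on more than $\eta$ and $K$. Take $m$ sources, with $m$ large. For each set of $\lceil2\sqrt m\rceil$ sources, introduce one agent who misses exactly that set. Then $\eta\le\lceil2\sqrt m\rceil/m\to0$.

In the two-label problem, $\epsilon\le\frac14$ would force $p_1,p_2\ge\frac14$. By the bounded-differences inequality [11], $\Omega_1$ and $\Omega_2$ would then contain points differing in at most $\sqrt{2m\ln4}<2\sqrt m$ coordinates. Some agent cannot distinguish these points, which is a contradiction. Thus $\mathrm{Gap}(\mathcal E,1)\ge\frac18$.

## V. Conclusion

We studied the mixtures that lie between the independent and joint mixtures of [3]. When every $s$ of the $N$ agents share a source, we determined up to absolute constants: *i*) the worst-case error in reproducing the occupation measure of a finite joint mixture (Theorem 3); and *ii*) the worst-case duality gap for every number of constraints (Theorem 4). With a fixed number of constraints, the gap has order $\sqrt{1-s/N}$. The optimal orders are attained using only $\lfloor N/(N-s)\rfloor$ coalitions, with disjoint complements.

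Two questions remain open: the sharp constants, and a parameter that gives the exact order of the gap for every sharing structure.
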